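\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ipl}{\I^{+1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rank}{rank}

\title{The Independence Polynomial Determines the Query Cost of\\
Resilient Submodular Maximization over Matroids}
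\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for submodular maximization has sensitivity $\delta$ if
adversarial errors of size $\xi$ in its value oracle cost it at most
$\delta\xi$. Over a matroid, the known algorithms have sensitivity linear in
the rank. We determine how many queries a prescribed sensitivity requires on
each individual matroid $M=(U,\I)$. Let $Z_M(s)=\sum_{S\in\I}s^{|S|}$ be its
independence polynomial. For non-monotone objectives, any fixed approximation
factor in $(1/4,1/e)$, and every $\delta$ above a constant, the answer is
\[
Z_M(1/\delta)^{\Theta(1/\delta)},
\]
up to a factor polynomial in $|U|$. The same holds for monotone objectives and
factors in $(1/2,1-1/e)$ whenever $M$ has two disjoint bases. In the monotone
case the upper bound can be attained with queries to independent sets alone,
while the lower bound allows arbitrary queries. As a consequence, on these
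matroids a full-bandit learner whose mean reward is $\xi$-close to monotone
submodular needs $Z_M(\xi)^{\Theta(\xi)}$ rounds, again up to a polynomial
factor, to reach small average $(1-1/e)$-regret. All bounds count value
queries; our algorithms use exponential computation.
\end{abstract}

\section{Introduction}

Many selection problems combine diminishing returns with an independence
requirement. Their common form is
\[
\OPT:=\max_{S\in\I}f(S),\qquad f:2^U\to[0,1],
\]
where $f$ is submodular and $M=(U,\I)$ is a matroid of rank $k$ on $n$
elements. With exact values, continuous methods give the factor $1-1/e$ for
monotone $f$ \citep{CCPV2011} and $1/e$ in general \citep{Feldman2011}.

When values are estimated, or the objective is only close to submodular, the
algorithm sees a function $\widehat f$ with $|\widehat f-f|\le\xi$. A
\emph{resilient} algorithm still returns an independent set $\Theta$ with
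\begin{equation}
\E f(\Theta)\ge\alpha\,\OPT-\delta\xi .
\label{eq:resilience}
\end{equation}
\citet{Aggarwal2026} proves that the Poisson swap process of
\citet{Kulik2026} has sensitivity $\delta=8k$ at both limiting factors. Its
queries lie in $\Ipl$, the independent sets enlarged by at most one element.
That paper notes that its analysis gives no lower bound on $\delta$, and it
obtains a smaller query budget for partition matroids.

That analysis fixes the sensitivity, and then bounds the budget and the query
domain. But sensitivity and budget can be traded: exhaustive search has
$\delta=2$ and makes $|\I|$ queries. We ask for the whole trade-off.
\emph{On a given matroid, how many queries does sensitivity $\delta$ cost, and
do dependent queries lower the price?}

\paragraph{The trade-off on every matroid.}
Let $Q_M(\alpha,\delta)$ be the least query budget that achieves
\eqref{eq:resilience}. For fixed $\alpha\in(1/4,1/e)$, every matroid, and every
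$\delta\ge22$, we prove
\begin{equation}
c\,Z_M(1/\delta)^{c/\delta}\;\le\;Q_M(\alpha,\delta)\;\le\;
Cn^{10}\,Z_M(1/\delta)^{C/\delta},
\qquad Z_M(s):=\sum_{S\in\I}s^{|S|},
\label{eq:main}
\end{equation}
where $c,C>0$ depend only on $\alpha$ (Corollary~\ref{cor:tradeoff}). For
monotone objectives, \eqref{eq:main} holds for $\alpha\in(1/2,1-1/e)$, with the
lower bound assuming two disjoint bases. Some assumption is necessary there,
since monotone maximization over the free matroid needs no queries.

\paragraph{Scoring all independent sets from one sample.}
Adding a $1/m$ fraction of a set $O$ to a random set measures the gain of $O$
with error $2m\xi$, whatever the size of $O$. For a suitable stratified
fraction, the enlarged random set has a controlled likelihood ratio with
respect to the original one. A single sample, reweighted in different ways,
then scores every independent set (Theorem~\ref{thm:upper}). The sample size is
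governed by a concave program over the matroid polytope, whose value is within
a factor two of $\ln Z_M$. The maximizer of the same program supplies the hard
instance (Theorem~\ref{thm:lower}).

\paragraph{Independent sets suffice.}
These random sets are usually dependent. For monotone objectives we give a
second algorithm that queries only independent sets and has the same exponent
up to a constant factor (Theorem~\ref{thm:feasible}). It hides a candidate base
in a short run of a Poisson exchange process, so that the final base carries
little information about the candidate. Hence, whenever $M$ has two disjoint
bases, the query domains $\I$, $\Ipl$ and $2^U$ all obey the same law.

\paragraph{Full-bandit learning and explicit families.}
The second algorithm also tolerates stochastic noise. It therefore determines
the horizon needed for learning with misspecified rewards
(Corollary~\ref{cor:cmab}). Section~\ref{sec:examples} evaluates
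\eqref{eq:main} at polynomial budgets. The optimal sensitivity is $\Theta(k)$
for uniform matroids with $n\ge k^{2+\Omega(1)}$, so the order of the bound $8k$
cannot be improved in general. For forests of a complete graph it is
$\Theta(k\log\log k/\log k)$.

\section{Related Work}

\subsection{Submodular Maximization with Inexact Values}

\citet{HassidimSinger2017} showed that adversarial errors can rule out every
constant factor. The closest earlier result is by \citet{HorelSinger2016}. They
prove that greedy algorithms tolerate relative error of order $1/k$. They also
exhibit uniform matroids on which relative error $n^{-1/2+\beta}$ forces
$2^{\Omega(n^{\beta/2})}$ queries. We use their method of masking a planted
function, together with the directed-cut example of \citet{FMV2011}. Equation
\eqref{eq:main} closes the gap between the additive versions of their two
bounds, and it does so for each matroid and each budget.

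Trade-offs between error amplification and sample size are known for
misspecified linear models \citep{Du2020,LSW2020}. The principle that
importance sampling costs the exponential of a divergence is developed by
\citet{ChatterjeeDiaconis2018}. Our variational estimate of $Z_M$ is in the
spirit of the entropy method of \citet{AOV2018} for counting bases.

With exact values, non-monotone factors above $1/e$ are available
\citep{BuchbinderFeldman2024,AggarwalDu2026}. Our lower bound applies to them,
but we prove the upper bound only for factors below $1/e$.

\subsection{Feasible Queries and Full-Bandit CMAB}

Resilience is the interface of the offline-to-online reductions for
combinatorial multi-armed bandits (CMAB) of \citet{Nie2023} and
\citet{Fourati2024}. \citet{WanZhang2026} drive the Poisson process of
\citet{Ganz2026} by a mixture of bases, and obtain sublinear regret with
feasible plays. We borrow this driven process and their idea of treating all
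comparators as experts. \citet{QuinnAggarwal2026} handle noisy and biased
observations, and reach the non-monotone factor $0.4013$ with independent sets.
Their bias term for matroids is linear in $k$.
Table~\ref{tab:related} compares the guarantees.

\begin{table}[t]
\centering
\caption{Sensitivity and query budget over general matroids at fixed accuracy.}
\label{tab:related}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Paper & Objective & Queries in & Sensitivity & Budget\\
\midrule
\citet{Aggarwal2026} & Both & $\Ipl$ & $8k$ & $\widetilde O(nk^2)$\\
\citet{QuinnAggarwal2026} & Both & $\I$ & $O(k)$ & $n^{O(1)}$\\
\textbf{Theorem~\ref{thm:upper}} & Both & $2^U$ & $\delta$ &
 $n^{O(1)}Z_M(1/\delta)^{O(1/\delta)}$\\
\textbf{Theorem~\ref{thm:feasible}} & Monotone & $\I$ & $\delta$ &
 $n^{O(1)}Z_M(1/\delta)^{O(1/\delta)}$\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & Both & $2^U$ & $\delta$ &
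 $\Omega(1)\,Z_M(1/\delta)^{\Omega(1/\delta)}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\emph{Note.} Our rows hold for all $\delta$ above a constant.
The monotone lower bound assumes two disjoint bases.}
\end{table}

\section{Problem Setup and the Independence Polynomial}
\label{sec:setup}

We assume that $n\ge2$ and that $M$ has no loops; deleting loops changes
neither $\OPT$ nor $Z_M$. Let $P=\operatorname{conv}\{\one_S:S\in\I\}$. We write
$f(Y\mid X)=f(X\cup Y)-f(X)$, and $w(S)=\sum_{u\in S}w_u$ for a vector $w$. The
notation $R\sim y$ means that $R$ contains each $u$ independently with
probability $y_u$, and $F(y)=\E f(R)$ is the multilinear extension. It is
concave along nonnegative directions and convex along $\one_u-\one_{u'}$, and
its partial derivatives are nonincreasing in $y$ \citep{CCPV2011}.

\subsection{Controlled Oracles and Query Cost}

\begin{definition}[Query cost of resilience]
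A \emph{$\xi$-controlled oracle} is a fixed function $\widehat f$ with
$|\widehat f(S)-f(S)|\le\xi$ for all $S\subseteq U$. A randomized algorithm,
which knows $M$ and $\xi$, has \emph{factor} $\alpha$ and \emph{sensitivity}
$\delta$ if it satisfies \eqref{eq:resilience} for all $f$, all $\xi\ge0$, and
all such oracles. We let $Q_M(\alpha,\delta)$ be the least $Q\ge1$ such that
some algorithm of this kind makes at most $Q$ value queries on every run. For
monotone objectives, $f$ ranges over monotone functions only.
\end{definition}

\subsection{Imported Tools}

\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item\label{t:round}\emph{Swap rounding} \citep{CVZ2010}. For $x\in P$ there is
a random $A\in\I$ with marginals $x$ such that
$\Prb(S\subseteq A)\le\prod_{u\in S}x_u$ for all $S$, and $\E f(A)\ge F(x)$ for
all submodular $f$. Sampling $A$ takes no value queries.
\item\label{t:sample}\emph{Sampling} \citep{BFNS2014}. If $f\ge0$ is submodular
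and every element lies in a random set $R$ with probability at most $p$, then
$\E f(O\cup R)\ge(1-p)f(O)$.
\item\label{t:hedge}\emph{Exponential weights} \citep[Theorem~2.2]{CBL2006}.
With $d$ experts and gains in an interval of length $\Lambda$, the regret after
$T_0$ rounds is at most $\Lambda\sqrt{T_0\ln(d)/2}$ on every gain sequence.
\item\label{t:brualdi}\emph{Single exchanges} \citep{Brualdi1969}. For bases
$B,O$ there is a bijection $\pi:O\to B$, fixing $B\cap O$, such that every
$B-\pi(o)+o$ is a base.
\item\label{t:gm}\emph{Block exchanges} \citep{GreeneMagnanti1975}. For bases
$B,O$ and a partition $(O_i)$ of $O\setminus B$, there is a partition $(B_i)$ of
$B\setminus O$ such that every $(B\setminus B_i)\cup O_i$ is a base. This is
their theorem applied to the dual of the minor
$(M/(B\cap O))|(B\triangle O)$.
\end{enumerate}

\begin{lemma}[Subsampling]
\label{lem:sub}
Let $f$ be submodular and let $W\subseteq O$ be a random set containing each
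$o\in O$ with probability $\sigma$. For every fixed $X$,
\[
\sigma f(O\mid X)\le\E f(W\mid X)\le\sigma\sum_{o\in O}f(o\mid X).
\]
\end{lemma}

\begin{proof}
Order $O$ and write $f(W\mid X)=\sum_{o\in W}f(o\mid X\cup W_{<o})$. The term
of $o$ lies between $f(o\mid X\cup O_{<o})$ and $f(o\mid X)$.
\end{proof}

\subsection{A Variational Formula}

Let $x^*$ be the point of least Euclidean norm in the base polytope. The next
lemma collects standard facts from \citet{Fujishige1980}.

\begin{lemma}[Minimum-norm base]
\label{lem:minnorm}
All coordinates of $x^*$ are positive, and each level set
$U_a=\{u:x^*_u\le a\}$ satisfies $x^*(U_a)=\rank(U_a)$. For every nonincreasing
$\varphi:(0,1]\to[0,\infty)$ and every $y\in P$,
\begin{equation}
\sum_uy_u\varphi(x^*_u)\le\sum_ux^*_u\varphi(x^*_u).
\label{eq:fair}
\end{equation}
If $M$ has two disjoint bases, then $x^*_u\le1/2$ for all $u$.
\end{lemma}

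\begin{proof}
The point $x^*$ minimizes $\langle x^*,\cdot\rangle$ over the base polytope, so
it is a mixture of minimum-weight bases for the weights $x^*$. Each of them
contains a basis of every $U_a$. Thus $x^*(U_a)=\rank(U_a)\ge y(U_a)$, and
$U_0$ is empty. The vector $\varphi(x^*)$ is a nonnegative combination of the
vectors $\one_{U_a}$, which gives \eqref{eq:fair}. Finally, let $y$ be the
midpoint of two disjoint bases and let $S$ be the set where $x^*$ is largest.
Since $U\setminus S$ is a level set, $x^*(S)\le y(S)\le|S|/2$.
\end{proof}

For $s>0$ define
\[
G(s):=\max_{x\in P}\sum_ux_u\ln\Bigl(1+\frac s{x_u}\Bigr),
\qquad K(s):=s\ln Z_M(s),
\]
where terms with $x_u=0$ vanish.

\begin{lemma}[Variational formula]
\label{lem:var}
The maximum defining $G(s)$ is attained at $x^*$, and
\[
G(s)\le\ln Z_M(s)\le2G(s).
\]
For $\lambda\ge1$ we have $G(\lambda s)\le\lambda G(s)$ and
$\lambda K(s)\le K(\lambda s)\le2\lambda^2K(s)$.
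\end{lemma}

\begin{proof}
The function $z\mapsto z\ln(1+s/z)$ is increasing and concave. Applying
\eqref{eq:fair} to its derivative shows that $x^*$ is a maximizer. Round $x^*$
to $A$ by \ref{t:round}. Jensen's inequality gives
\[
Z_M(s)\ge\sum_{S}\Prb(S\subseteq A)\prod_{u\in S}\frac s{x^*_u}
=\E\prod_{u\in A}\Bigl(1+\frac s{x^*_u}\Bigr)\ge e^{G(s)}.
\]
Conversely, let $y\in P$ be the marginals of the law $s^{|S|}/Z_M(s)$ on $\I$.
Its entropy equals $\ln Z_M(s)-y(U)\ln s$, and by subadditivity it is at most
$\sum_uy_u\ln(e/y_u)$. Hence $\ln Z_M(s)\le\sum_uy_u\ln(es/y_u)\le2G(s)$, using
$ez\le(1+z)^2$. The scaling bounds follow because $Z_M$ is increasing and
$\ln(1+\lambda z)\le\lambda\ln(1+z)$.
\end{proof}

\section{A Resilient Algorithm for Every Sensitivity}
\label{sec:upper}

Fix $s\in(0,1]$. Put $v=2\xi+\max_{|S|\le1}\widehat f(S)$. Then
$\xi\le v\le\OPT+3\xi$, and subadditivity gives $f\le nv$. We may assume $v>0$,
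and we clip $\widehat f$ to $[0,nv]$.

\subsection{Stratified Fractions of an Independent Set}

Let $p$ be a distribution of full support on $\I$, with marginals $x$. Fix
$t\in(0,1]$, put $y_u=1-e^{-tx_u}\ge tx_u/2$, and let $R\sim y$. For $O\in\I$
define
\[
\cost(O)=\sum_{o\in O}\ln\Bigl(1+\frac s{x_o}\Bigr),\qquad
m(O)=\min\left\{k,\left\lceil\frac{1+\cost(O)/\ln Z_M(s)}{s\sqrt t}\right\rceil\right\}.
\]
Lemma~\ref{lem:var} gives $\E_{O\sim p}\cost(O)\le\ln Z_M(s)$, and therefore
\begin{equation}
\E_{O\sim p}\,m(O)\le1+\frac2{s\sqrt t}.
\label{eq:mean-m}
\end{equation}

Sort $O$ by increasing $y_o$ and cut it into consecutive groups of $m(O)$
elements, padding the last group with blanks. Independently choose one uniform
member of each group. Let $u_O$ be the choice from the first group, and let
$W'_O$ be the set of the other nonblank choices. (Adding a blank does nothing,
and $u_\varnothing$ is blank.) The set $W_O=W'_O+u_O$ contains each element of
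$O$ with probability $1/m(O)$. Define
\[
L_O(S)=\E\left[\frac{\one\{W'_O\subseteq S\}}{\prod_{u\in W'_O}y_u}\right].
\]

\begin{lemma}[Likelihood ratio]
\label{lem:ratio}
The function $L_O$ is the density of $R\cup W'_O$ with respect to $R$, and
$\E L_O(R)^2\le e^{2K(s)}$.
\end{lemma}

\begin{proof}
For a fixed set $W'$, the set $R\cup W'$ has the law of $R$ conditioned on
containing $W'$. This proves the first statement.

Write $m=m(O)$. If $m=k$, then $W'_O=\varnothing$ and $L_O=1$. Otherwise take
independent copies $W',W''$ of $W'_O$. Given $W'$, its elements lie in $W''$
independently with probability $1/m$, so
\[
\E L_O(R)^2=\E\prod_{u\in W'\cap W''}\frac1{y_u}
\le\E\prod_{u\in W'}\Bigl(1+\frac1{my_u}\Bigr).
\]
The value $\ln(1+1/(my_u))$ at the choice from any later group is at most its
average over the preceding group. Hence the logarithm of the last product is
always at most
\[
\frac1m\sum_{o\in O}\ln\Bigl(1+\frac1{my_o}\Bigr)
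\le\frac1m\sum_{o\in O}\ln\Bigl(1+\frac{2s}{\sqrt t\,x_o}\Bigr)
\le\frac{2\cost(O)}{m\sqrt t}\le2s\ln Z_M(s).\qedhere
\]
\end{proof}

\subsection{Combining the Pieces: The Upper Bound}

Algorithm~\ref{alg:main} uses these densities to score all independent sets at
once. The time weights are those of measured continuous greedy
\citep{Feldman2011}. The bonus $2\xi$ protects a set with large $m(O)$ from
being underestimated, so that only the average \eqref{eq:mean-m} enters the
sensitivity.

\begin{algorithm}[ht]
\caption{Exponential weights with a shared sample}
\label{alg:main}
\begin{algorithmic}[1]
\State $\rho\gets\eps/5$,\quad $T_0\gets\lceil9k^2n^3/\rho^2\rceil$,\quad
$N_0\gets\lceil e^{2K(s)}(kn/\rho)^2\rceil$,\quad $p\gets$ uniform on $\I$
\For{$T_0$ rounds}
\State Let $x$ be the marginals of $p$; draw $t\in(0,1]$ uniformly; set $y=1-e^{-tx}$
\State Draw $R_1,\dots,R_{N_0}\sim y$; query every $R_j$ and every $R_j+u$, $u\in U$
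\State For all $O\in\I$:
$a(O)\gets\frac1{N_0}\sum_jL_O(R_j)\,\E_{u_O}\widehat f(R_j+u_O)$, clipped to $[0,nv]$
\State For all $O\in\I$: $g(O)\gets e^{t-1}m(O)\bigl(a(O)-a(\varnothing)+2\xi\bigr)$
\State Update $p$ by exponential weights with gains $g$
\EndFor
\State \Return the swap rounding of $1-e^{-x}$, for the $x$ of a uniformly random round
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $s\in(0,1]$ and $\eps\in(0,1/2]$. Algorithm~\ref{alg:main} makes
$O\bigl(n^6k^4\eps^{-4}Z_M(s)^{2s}\bigr)$ queries and returns $\Theta\in\I$ with
\[
\E f(\Theta)\ge(\alpha_0-\eps)\OPT-\frac{22\,\xi}s,
\]
where $\alpha_0=1/e$ in general and $\alpha_0=1-1/e$ for monotone $f$.
\end{theorem}

\begin{proof}
The number of queries is $(n+1)(T_0N_0+1)$. Fix a round, and condition on its
past and on $t$. Before clipping, $a(O)$ has mean $\E\widehat f(R\cup W_O)$. By
Lemma~\ref{lem:ratio}, its standard deviation is at most
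$nve^{K(s)}/\sqrt{N_0}\le\rho v/k$. Clipping does not increase its distance from
that mean. Lemma~\ref{lem:sub} and $m(O)\le k$ now give
\begin{equation}
e^{t-1}\E f(O\mid R)-2\rho v\le\E g(O)\le
e^{t-1}\sum_{o\in O}\E f(o\mid R)+4\xi m(O)+2\rho v .
\label{eq:sandwich}
\end{equation}

Put $V(t)=F(1-e^{-tx})$, so that $V'(t)=\sum_ux_u\E f(u\mid R)$. Let $O^*$ be
optimal. By \ref{t:sample}, $\E f(O^*\cup R)\ge e^{-t}\OPT$, and for monotone
$f$ it is at least $\OPT$. Apply the left side of \eqref{eq:sandwich} to $O^*$,
average the right side over $O\sim p$, and integrate over $t$. By
\eqref{eq:mean-m},
\begin{align*}
\E\bigl[g(O^*)-\langle p,g\rangle\bigr]
&\ge\alpha_0\OPT-\int_0^1e^{t-1}\bigl(V(t)+V'(t)\bigr)\,dt
 -4\xi\Bigl(1+\frac4s\Bigr)-4\rho v\\
&\ge\alpha_0\OPT-V(1)-\frac{20\xi}s-4\rho v .
\end{align*}
Since $|g|\le2knv$, \ref{t:hedge} bounds the average of
$g(O^*)-\langle p,g\rangle$ over the rounds by $\rho v$. The point $1-e^{-x}$
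lies in $P$, so \ref{t:round} gives
$\E f(\Theta)\ge\alpha_0\OPT-20\xi/s-\eps v$. Finally,
$\eps v\le\eps\OPT+2\xi$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{lemma}[Masking, after \citealp{HorelSinger2016}]
\label{lem:mask}
Let $f_D$ be a random function and $f_0$ a fixed one, both $[0,1]$-valued.
Suppose that $\Prb(|f_D(S)-f_0(S)|>\xi)\le\rho$ for all $S\subseteq U$, and that
$\E f_D(S)\le\beta$ for all $S\in\I$. Then there are $[0,1]$-valued
$\xi$-controlled oracles for the functions $f_D$ under which every $Q$-query
algorithm has $\E f_D(\Theta)\le\beta+Q\rho$.
\end{lemma}

\begin{proof}
Answer $f_0(S)$ when it is within $\xi$ of $f_D(S)$, and answer $f_D(S)$
otherwise. The run on $f_0$ with the same coins is independent of $D$. The two
runs differ with probability at most $Q\rho$.
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $\alpha>1/4$ there is $c>0$ with the following property. Let $M$ be
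any matroid and let $\xi\in(0,1]$. If an algorithm with at most $Q\ge1$
arbitrary queries achieves $\E f(\Theta)\ge\alpha\OPT-c$ for all $f$ and all
$[0,1]$-valued $\xi$-controlled oracles, then
\[
Q\ge c\,Z_M(\xi)^{c\xi}.
\]
If $\alpha>1/2$ and $M$ has two disjoint bases, it suffices that the guarantee
hold for monotone $f$.
\end{theorem}

\begin{proof}
Let $\kappa=1/4$ for the first statement and $\kappa=1/2$ for the second. Since
$\alpha>\kappa$, we can fix $\theta,\eta\in(0,1)$ with
$\alpha(1-e^{-\theta})>\theta\kappa+\eta$. Below, $c$ is sufficiently small and
implied constants depend only on $\alpha$. Put
\[
s=\frac{\eta\xi}2,\qquad
\varphi_u=\ln\Bigl(1+\frac s{x^*_u}\Bigr)\one\{x^*_u\le\kappa\},\qquad
G_\kappa=\sum_ux^*_u\varphi_u .
\]

\emph{Step 1: a monotone instance.} Suppose $G_\kappa>0$, and let
$w=\varphi/G_\kappa$. Then $\langle w,x^*\rangle=1$, and \eqref{eq:fair} gives
$w(S)\le1$ for all $S\in\I$. Let $D\sim1-e^{-\theta x^*}$ and define
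\[
f_D(S)=\tfrac12\min\{2,\ \eta w(S)+w(S\cap D)\},\qquad
f_0(S)=\tfrac12\min\{2,\ \eta w(S)+\E w(S\cap D)\}.
\]
The function $f_D$ is monotone and submodular. On $\I$ the truncation is
inactive and $\E f_D(S)\le(\eta+\theta\kappa)/2$.

The optimum of $f_D$ is at least $r_w(D)/2$, where $r_w$ is the $w$-weighted
rank function. Let $V(t)=\E r_w(R)$ for $R\sim1-e^{-tx^*}$. Writing $x^*$ as a
mixture of bases and using that $r_w$ is monotone and submodular, we get
\[
V'(t)=\sum_ux^*_u\E r_w(u\mid R)\ge\langle w,x^*\rangle-V(t)=1-V(t).
\]
Hence $\E\,\OPT\ge V(\theta)/2\ge(1-e^{-\theta})/2$.

\emph{Step 2: concentration.} If $w(S)>2/\eta$, then $f_D(S)=f_0(S)=1$.
Otherwise put $\Delta=w(S\cap D)-\E w(S\cap D)$. For $z\ge0$ we have
$e^{\pm z}-1\mp z\le z(e^z-1)/2$. Also $\Prb(u\in D)\le\theta x^*_u$ and
$x^*_u(e^{\varphi_u}-1)\le s$. Therefore
\[
\ln\E e^{\pm G_\kappa\Delta}
\le\sum_{u\in S}\theta x^*_u\,\frac{\varphi_u(e^{\varphi_u}-1)}2
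\le\frac{s\,G_\kappa w(S)}2\le\frac{\xi G_\kappa}2 .
\]
It follows that
$\Prb(|f_D(S)-f_0(S)|>\xi)\le\Prb(|\Delta|>2\xi)\le2e^{-\xi G_\kappa}$.
Lemma~\ref{lem:mask} and the choice of $\theta,\eta$ give
\begin{equation}
Q=\Omega\bigl(e^{\xi G_\kappa}\bigr),
\label{eq:lower-one}
\end{equation}
which is also true when $G_\kappa=0$.

\emph{Step 3: a directed cut.} This step is needed only for the first
statement. Fix a base $B$, let $D$ be a uniform subset of $B$, and set
\[
f_D(S)=\frac{|S\cap D|\,|B\setminus(S\cup D)|}{k^2},\qquad
f_0(S)=\E f_D(S)=\frac{|S\cap B|\,|B\setminus S|}{4k^2}\le\frac1{16}.
\]
This is a directed cut function, and $\E\,\OPT\ge\E f_D(D)=(k-1)/(4k)$. If
$|f_D(S)-f_0(S)|>\xi$, then one of the two binomial factors is more than
$\xi k/2$ from its mean. By Hoeffding's inequality, this has probability at most
$4e^{-\xi^2k/2}$. Since $\alpha>1/4$, Lemma~\ref{lem:mask} gives
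\begin{equation}
Q=\Omega\bigl(e^{\xi^2k/2}\bigr)
\label{eq:lower-two}
\end{equation}
once $k$ exceeds a constant. For smaller $k$, \eqref{eq:lower-two} follows from
$Q\ge1$.

\emph{Step 4: conclusion.} For the second statement, $G_\kappa=G(s)$ by
Lemmas~\ref{lem:minnorm} and~\ref{lem:var}. For the first, at most $4k$
elements have $x^*_u>1/4$, and each contributes at most $s\le\xi/2$ to $G(s)$.
Thus $G(s)\le G_\kappa+2k\xi$, and we multiply \eqref{eq:lower-one} by the
fourth power of \eqref{eq:lower-two}. In both cases
$Q^5=\Omega(e^{\xi G(s)})$. Lemma~\ref{lem:var} gives
$G(s)\ge\frac\eta4\ln Z_M(\xi)$, which completes the proof.
\end{proof}

\begin{corollary}[The trade-off]
\label{cor:tradeoff}
For $\alpha\in(1/4,1/e)$, the bounds \eqref{eq:main} hold for every matroid and
every $\delta\ge22$. For monotone objectives and $\alpha\in(1/2,1-1/e)$, they
hold for every $\delta\ge22$ and every matroid with two disjoint bases.
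\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $s=22/\delta$, and Theorem~\ref{thm:lower}
with $\xi=c/\delta$. Lemma~\ref{lem:var} moves the constants from the argument
of $Z_M$ into the exponent.
\end{proof}

\section{Resilience with Independent-Set Queries}
\label{sec:feasible}

In this section $f$ is monotone, and we require $f\le1$ only on $\I$. We allow a
\emph{noisy oracle}: a query to $S\in\I$ returns a fresh random number in
$[0,1]$, whose mean $\widehat f(S)$ is within $\xi$ of $f(S)$.

The algorithm is a local search on a potential $h$. Until
Section~\ref{sec:feasible-theorem}, $h$ is any nonnegative monotone submodular
function with $h\le1$ on $\I$, its multilinear extension is $H$, and $B$ is a
fixed base. Fix $\theta\in(0,1/10]$ and $s\in[1/n,1]$, and put
\[
\vartheta=1-e^{-\theta}\in[\theta(1-\theta),\theta],\qquad
m=\Bigl\lceil\frac1{\theta^2s}\Bigr\rceil,\qquad
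\sigma=\frac\theta m\in\bigl[\tfrac12\theta^3s,\ \theta^3s\bigr].
\]
We measure the loss from removing $b\in B$ by
\[
\ell'_b=\partial_bH\bigl((1-\theta)\one_B\bigr),\qquad
\ell_b=\partial_bH\bigl((1-2\theta)\one_B\bigr).
\]
Then $0\le h(b\mid B-b)\le\ell'_b\le\ell_b$, and concavity along $\one_B$ gives
$\ell(B)\le2$.

\subsection{The Exchange Process}

Let $q$ be a distribution on an indexed family of bases, with marginals $y$.
Start at $B$ and run a Poisson clock of rate $k$ during $[0,\theta]$. At each
event draw $O\sim q$ and a uniform $o\in O$. Insert $o$ in place of its partner
in the current base, under a fixed bijection from \ref{t:brualdi}. We say that
$o$ \emph{arrives from} $O$. Let $S$ be the final base and $N$ the set of all
elements that arrived. This process \citep{Ganz2026,WanZhang2026} makes no value
queries.

\begin{lemma}[Exchange process]
\label{lem:process}
\leavevmode
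\begin{enumerate}[label=(\alph*)]
\item The arrivals of the pairs $(O,o)$ are independent Poisson processes of
rates $q(O)$. With probability $\vartheta q(O)$, a given $o\in O$ lies in $S$
and last arrived from $O$.
\item $\E h(S\cap B)\ge h(B)-\theta\sum_{b\in B}(1-y_b)\ell'_b$.
\item $\E h(S)\ge(1-\theta)\,\E h(B\cup N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Independence is Poisson splitting. The replaced element is uniform in the
current base, so every element is replaced, possibly by itself, at rate $1$.
The probability in (a) is therefore $\int_0^\theta q(O)e^{t-\theta}dt$.

Let $B_t$ be the base at time $t$, and put
$z_t=e^{t-\theta}\one_{B_t}+(1-e^{t-\theta})y$. Between events, $z_t$ has drift
$e^{t-\theta}(\one_{B_t}-y)$, and its jumps have the opposite mean rate. Each
jump is parallel to some $\one_o-\one_b$, along which multilinear extensions of
submodular functions are convex. As in swap rounding, the expectation of any
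such extension at $z_t$ is thus nondecreasing, from
$z_0=(1-\vartheta)\one_B+\vartheta y$ to $z_\theta=\one_S$.

For (b), apply this to $X\mapsto h(X\cap B)$. The restriction of $z_0$ to $B$ is
at least $(1-\theta)\one_B$, so the partial derivatives between it and $\one_B$
are at most $\ell'_b$. For (c), the set $B\cup N$ has independent coordinates,
and its marginal vector $z'$ satisfies $(1-\theta)z'\le z_0$. Monotonicity and
concavity give $H(z_0)\ge(1-\theta)H(z')$.
\end{proof}

\subsection{Hiding a Claim in the Process}

Call $u$ \emph{common} if $x^*_u\ge s$, and \emph{rare} otherwise. Let $n_0$ be
the number of common elements and $k_0$ the rank of the set of rare elements. A
common element contributes at least $s\ln2$ to $G(s)$, and a rare one at least
$x^*_u\ln2$. Lemma~\ref{lem:minnorm} therefore gives
\begin{equation}
sn_0+k_0\le2G(s).
\label{eq:types}
\end{equation}

A \emph{claim} is a pair $\chi=(O,w)$ as follows. The set $O$ is a base, and
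$O\setminus B$ is entirely common or entirely rare; this is the \emph{type} of
the claim. The vector $w\in[0,s]^{O\setminus B}$ has sum at most $1$, and its
entries are multiples of $\theta/n$. Informally, the claim asserts that each $o$
would add $w_o$ to $B$.

Given a distribution $p$ on claims of one type, let $\bar x=\E_p\one_O$. We
generate $\chi\sim p$, a base $S$, and a subset $W$ of $J:=S\setminus B$.
\begin{itemize}
\item\emph{Common type.} Independently of $\chi$, run the process driven by the
mixture of $p$, with weight $1-\theta$, and a decomposition of $x^*$ into bases,
with weight $\theta$. Thus $y=(1-\theta)\bar x+\theta x^*$. Mark each
$o\in O\setminus B$ independently with probability
$a_o=\sigma/(\theta y_o)\le\theta$. Let $W$ be the set of marked elements of
$J$.
\item\emph{Rare type.} Draw $\chi_1,\dots,\chi_m\sim p$ independently, and set
$\chi=\chi_1$. Run the process driven by the uniform distribution on their bases
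$O_1,\dots,O_m$, so that $y=\frac1m\sum_i\one_{O_i}$. Let $W_i$ be the set of
elements of $J$ that last arrived from index $i$, and put $W=W_1$.
\end{itemize}
In both cases, now \emph{redraw} $S\cap B$ from its conditional law given $J$
alone. This preserves the law of $S$, and it erases what the departed elements
reveal about the claims. Let $Y$ consist of $S\cap B$ and an independent
$(1-\theta)$-thinning of $J$. The two \emph{probes} are
\[
X^-=Y\setminus W,\qquad X^+=Y\cup W.
\]
Both are subsets of $S$, and hence independent sets. Below, $I(\cdot\,;\cdot)$
denotes mutual information.

\begin{lemma}[Properties of the probes]
\label{lem:probes}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\Prb(o\in W\mid\chi)\ge(1-\theta)\sigma$ for all $o\in O\setminus B$.
Moreover, there are sets $W\subseteq W'\subseteq O\setminus B$ and
$N'\subseteq N$ with $X^-\subseteq B\cup N'$, where $N'$ is independent of
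$\chi$. Given $\chi$, the events $\{o\in W'\}$ are independent, each has
probability at most $\sigma$, and each is independent of the corresponding set
$N'-o$.
\item $\E h(W\mid X^-)\le\dfrac{\sigma}{\theta(1-\theta)^3}\,
\E\bigl[h(S)-h(S\cap B)\bigr]$.
\item $I(\chi;X^\pm)\le K(s)$ for both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:process}(a), the probability is $\vartheta\sigma/\theta$
for both types. For the common type, let $W'$ be the marked elements that
arrived, and let $N'=N$. For the rare type, let $W'$ be the elements outside $B$
that arrived from index $1$, and let $N'$ be the elements that arrived from the
other indices.

(b) For the common type, use $h(W\mid X^-)\le\sum_{o\in W}h(o\mid X^-)$. Given
$S$, $\chi$ and $o\in W$, the other elements of $J$ lie in $X^-$ independently,
each with probability at least $(1-\theta)^2$. Also
$\Prb(o\in W\mid S)\le\bar x_o\sigma/(\theta y_o)\le\sigma/(\theta(1-\theta))$.
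Hence
\[
\E[h(W\mid X^-)\mid S]\le\frac\sigma{\theta(1-\theta)}
\sum_{o\in J}\partial_oH\bigl(\one_{S\cap B}+(1-\theta)^2\one_J\bigr).
\]
By concavity along $\one_J$, the sum is at most
$(1-\theta)^{-2}(h(S)-h(S\cap B))$.

For the rare type, Lemma~\ref{lem:sub} gives
$(1-\theta)\E h(W_i\mid Y\setminus W_i)\le\E[h(Y)-h(Y\setminus W_i)]$. The sets
$W_i$ partition $J$, so submodularity and monotonicity give
\[
\sum_{i=1}^m\bigl(h(Y)-h(Y\setminus W_i)\bigr)\le h(S)-h(S\cap B).
\]
The $m$ indices are exchangeable and $1/m=\sigma/\theta$, which proves (b).

(c) The redrawn set $S\cap B$ is conditionally independent of everything else
given $J$. Thus $I(\chi;X^\pm)\le I(\chi;J)+d^\pm$, where $d^\pm$ is the
expected relative entropy of the law of $X^\pm\cap J$ given $(\chi,J)$ with
respect to the $(1-\theta)$-thinning of $J$.

For the common type, $I(\chi;J)=0$. Both laws are products, and their marginals
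differ only on $J\cap O$, by at most $a_o$. Bounding each Bernoulli relative
entropy by the chi-square divergence, and using \eqref{eq:types},
\[
d^\pm\le\sum_{o\notin B\text{ common}}\bar x_o\,\theta y_o\,
\frac{a_o^2}{\theta(1-\theta)}
\le\frac{n_0\sigma^2}{\theta^2(1-\theta)^2}\le sG(s).
\]

For the rare type, condition further on $W$. Then $X^\pm\cap J$ is the thinning
conditioned to contain $W$ or to avoid $W$. Convexity of relative entropy gives
$d^\pm\le\E|W|\ln(1/\theta)\le\sigma k_0\ln(1/\theta)$.

It remains to bound $I(\chi;J)$ for this type. By subadditivity, the entropy of
$J$ is at most $\sum_{u\notin B}\vartheta\bar x_u\ln(e/(\vartheta\bar x_u))$.
Given all $m$ claims, we have
$\Prb(J=J_0)\le\Prb(J_0\subseteq N)\le\prod_{u\in J_0}\theta y_u$. So the
conditional entropy of $J$ is at least
$\E\sum_{u\notin B}\vartheta y_u\ln(1/(\theta y_u))$. Subtracting,
\[
I(\chi_1,\dots,\chi_m;J)\le\vartheta\sum_{u\notin B}
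\Bigl(\bar x_u\ln\frac{e\theta}\vartheta+\E\Bigl[y_u\ln\frac{y_u}{\bar x_u}\Bigr]\Bigr)
\le\theta\bigl(2k_0+G(s)\bigr).
\]
The last step uses Jensen's inequality under the size-biased law of $y_u$,
namely $\E[y_u\ln(y_u/\bar x_u)]\le\bar x_u\ln(\E y_u^2/\bar x_u^2)$, together
with $\E y_u^2\le\bar x_u^2+\bar x_u/m$ and $1/m\le s$. The claims are
independent and play symmetric roles, so $I(\chi_1;J)$ is at most a $1/m$
fraction of this total. Altogether,
\[
I(\chi;X^\pm)\le\sigma G(s)\bigl(5+2\ln(1/\theta)\bigr)\le sG(s).
\]
For both types, $sG(s)\le K(s)$.
\end{proof}

\subsection{Testing All Claims at Once}

Let $\mu^\pm$ be the laws of the probes, and let $\mu^\pm_\chi$ be their laws
given $\chi$. Put $L=2(K(s)+1)/\theta^5$, and let $\mathcal E$ be the event that
$\mu^\pm_\chi(X^\pm)\le e^L\mu^\pm(X^\pm)$ for both signs. Define
\begin{align*}
\lambda(O)&=\frac{H((1-\theta)\one_B)-H((1-\theta)\one_B-\sigma\one_{B\setminus O})}\sigma
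\ \in\ \bigl[\ell'(B\setminus O),\,\ell(B\setminus O)\bigr],\\
\val(\chi)&=\frac1\sigma\,
\E\bigl[h(W\mid X^-)\one_{\mathcal E}+w(W)\one_{\mathcal E^c}\bigm|\chi\bigr]-\lambda(O)
\ \ge\ -2 .
\end{align*}
Thus a claim is credited with its measured gain where the likelihood ratios are
moderate, and with its asserted gain elsewhere.

Fix an ordered base $O^*$. For $o\in O^*\setminus B$, let $w^*_o$ be
$h(o\mid B\cup O^*_{<o})$ rounded down to a multiple of $\theta/n$. Call a claim
$(O,w)$ \emph{true} if $O\setminus B\subseteq O^*$ and $w$ agrees with $w^*$.

\begin{lemma}[Values of claims]
\label{lem:values}
Suppose that $\E h(S)\le h(B)+\theta^2$. Then $\E_p\val(\chi)\le15\theta$, and
every true claim in the support of $p$ satisfies
\[
\val(\chi)\ge w(O\setminus B)-\ell(B\setminus O)-3\theta .
\]
\end{lemma}

\begin{proof}
\emph{Average value.} The negative part of a log-likelihood ratio has mean at
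most $1$. Lemma~\ref{lem:probes}(c) and Markov's inequality therefore give
$\Prb(\mathcal E^c)\le\theta^5$. By Lemma~\ref{lem:probes}(a),
$\E w(W)^2\le\sigma^2+\sigma s\le4\sigma^2/\theta^3$. The Cauchy--Schwarz
inequality yields $\E[w(W)\one_{\mathcal E^c}]\le2\theta\sigma$.

Let $\bar\lambda=\E_p\lambda(O)\le2$. For both types
$\E y_b\ge\bar x_b-\theta$, so the hypothesis and Lemma~\ref{lem:process}(b)
give $\E[h(S)-h(S\cap B)]\le\theta(\bar\lambda+3\theta)$. Since
$h(W\mid X^-)\ge0$ and $(1-\theta)^{-3}\le1+4\theta$,
Lemma~\ref{lem:probes}(b) gives
\[
\E_p\val(\chi)\le(1+4\theta)(\bar\lambda+3\theta)+2\theta-\bar\lambda\le15\theta .
\]

\emph{True claims.} For $o\in O^*\setminus B$ put
\[
d_o=h(o\mid B\cup O^*_{<o})-h\bigl(o\mid B\cup O^*_{<o}\cup(N'-o)\bigr)\ge0.
\]
Replacing $N'-o$ by $N'$ can only increase $d_o$, and the resulting sum
telescopes. Hence
\[
\sum_od_o\le h(O^*\mid B)-h(O^*\mid B\cup N')\le h(N'\mid B).
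\]
By Lemma~\ref{lem:process}(c) and the hypothesis, $\E h(N'\mid B)\le2\theta$.
This remains true given $\chi$, because $N'$ is independent of $\chi$.

Expand $h(W\mid X^-)$ in the order of $O^*$. As $X^-\subseteq B\cup N'$ is
disjoint from $W$, we get $h(W\mid X^-)\ge w(W)-\sum_{o\in W'}d_o$. The same
lower bound trivially holds for $w(W)$. Since $d_o$ depends only on $N'-o$,
Lemma~\ref{lem:probes}(a) gives
$\val(\chi)\ge(1-\theta)w(O\setminus B)-2\theta-\ell(B\setminus O)$.
\end{proof}

\begin{lemma}[Improving a base]
\label{lem:improve}
Suppose $h$ has a noisy oracle with error $\xi\le\theta\sigma$. There is a
procedure that makes $O_\theta(n^5e^L)$ queries, all in $\I$, and returns a base
$B'$ with the following property. If some base $O^*$ satisfies
\begin{equation}
h(O^*\mid B)-\ell(B\setminus O^*)\ge100\,\theta,
\label{eq:improvable}
\end{equation}
then $h(B')\ge h(B)+\sigma$ with probability at least $1-\theta\sigma$.
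\end{lemma}

\begin{proof}
\emph{Step 1: estimating all values.} Apart from a term that does not involve
$h$, the quantity $\sigma\val(\chi)$ is a signed sum of four integrals of $h$
against known measures on $\I$, each of mass at most $1$. Two of these measures
are the laws of $X^\pm$ given $\chi$, restricted to $\mathcal E$. Their
densities with respect to $\mu^\pm$ are at most $e^L$. The other two appear in
$\lambda(O)$. With respect to the $(1-\theta)$-thinning of $B$, their densities
have second moment at most
\[
\Bigl(1+\frac{\sigma^2}{\theta(1-\theta)}\Bigr)^k\le e^{ks^2/2}\le e^{K(s)},
\]
where we used $Z_M(s)\ge(1+s)^k$. So all four densities have second moment at
most $e^L$, and the three reference distributions do not depend on $\chi$.

There are $\exp(O_\theta(n\log n))$ claims, and $1/\sigma=O_\theta(n)$.
Importance sampling with a median of means therefore needs
$O_\theta(e^Ln^3\log n)$ queries to estimate all the integrals with sampling
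error $\theta\sigma/4$ and any prescribed inverse-polynomial failure
probability. Each integral has bias at most $\xi\le\theta\sigma$. We obtain
every $\val(\chi)$ to within $5\theta$.

\emph{Step 2: elimination.} For each type, start with all claims of that type.
In each round let $p$ be uniform on the remaining claims, record the law of $S$,
and delete the claims whose estimated value is below $25\theta$. Stop when no
claim remains, or after more than $(4/\theta)\ln(\text{number of claims})$
rounds.

Then form a list of bases. It contains every base $B-b+o$, and
$O_\theta(\log n)$ samples from each recorded law. Estimate $h$ on the list to
within $2\theta\sigma$, including bias, and return the best base. The total
number of queries is $O_\theta(n^5e^L)$.

\emph{Step 3: the list contains an improvement.} Assume \eqref{eq:improvable},
and assume that all estimates are accurate. The weights $w^*$ have sum between
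$h(O^*\mid B)-\theta$ and $1$. Split $O^*\setminus B$ into the set $O_1$ of
elements with $w^*_o>s$, the set $O_2$ of the remaining common elements, and the
set $O_3$ of the remaining rare elements. Take $B_1,B_2,B_3$ from \ref{t:gm}.
For some $i$,
\[
w^*(O_i)-\ell(B_i)\ge33\,\theta .
\]

If $i=1$, pair $O_1$ with $B_1$ by applying \ref{t:brualdi} to $B$ and
$(B\setminus B_1)\cup O_1$. Each pair satisfies
$h(B-b+o)-h(B)\ge w^*_o-\ell_b$. Since $|O_1|\le1/s$, some swap gains at least
$33\theta s$.

If $i>1$, then $(B\setminus B_i)\cup O_i$ with the weights $w^*$ is a true
claim. Suppose every round for its type had $\E h(S)\le h(B)+\theta^2$. By
Lemma~\ref{lem:values}, this claim always has value at least $30\theta$, so it
is never deleted. But values are at least $-2$ and have mean at most
$15\theta$. So in every round at least a $\theta/4$ fraction of the claims have
value at most $16\theta$, and these are deleted. After the prescribed number of
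rounds no claim could remain, which is a contradiction.

Hence some recorded law has $\E h(S)>h(B)+\theta^2$. As $h(S)\le1$, each sample
from it gains at least $\theta^2/2$ with probability at least $\theta^2/2$.

In all cases the list contains, with high probability, a base that gains at
least $\theta^2s/2\ge5\sigma$. The final selection loses at most
$4\theta\sigma$. Suitable constants make the total failure probability at most
$\theta\sigma$.
\end{proof}

\subsection{Combining the Pieces: The Feasible-Query Theorem}
\label{sec:feasible-theorem}

\begin{theorem}[Independent sets suffice]
\label{thm:feasible}
For every $\eps\in(0,1/2]$ there is $C$ such that the following hold for all
matroids and monotone objectives, with every query in $\I$.
\begin{enumerate}[label=(\alph*)]
\item Given a noisy oracle with error $\xi\in(0,1/C]$, an algorithm achieves
$\E f(\Theta)\ge(1-1/e)\OPT-\eps$ with at most $Cn^6Z_M(\xi)^{C\xi}$ queries.
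\item For every $\delta\ge C$, an algorithm achieves factor $1-1/e-\eps$ and
sensitivity $\delta$ with at most $Cn^7Z_M(1/\delta)^{C/\delta}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\theta=\eps^2/100$ and $s=\max\{1/n,\,2\xi/\theta^4\}$. Then
$\xi\le\theta\sigma$, and $s\le1$ for large $C$. We use the potential of
\citet{FilmusWard2014}, truncated and normalized:
\[
h(S)=\frac1\Lambda\int_\eps^1\frac{e^{t-1}}tF(t\one_S)\,dt,\qquad
\Lambda=\int_\eps^1\frac{e^{t-1}}t\,dt\le\ln\frac1\eps .
\]
It is monotone and submodular, and $h(S)$ is the mean of $f$ on a random subset
of $S$. One noisy query to $f$ thus simulates one noisy query to $h$.

Start at any base and apply Lemma~\ref{lem:improve} $\lfloor1/\sigma\rfloor+1$
times. Since $0\le h\le1$ on bases, with probability at least $1-2\theta$ some
visited base $B$ violates \eqref{eq:improvable} for an optimal base $O^*$. For
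this $B$, put $V(t)=F(t\one_B)$ and let $R_t\sim t\one_B$. Lemma~\ref{lem:sub},
monotonicity and submodularity give
\begin{gather*}
\Lambda h(O^*\mid B)\ge\int_\eps^1e^{t-1}\,\E f(O^*\setminus B\mid R_t)\,dt,\\
\E f(O^*\setminus B\mid R_t)\ge\OPT-V(t)
-\sum_{b\in B\cap O^*}\partial_bF\bigl((1-2\theta)t\one_B\bigr).
\end{gather*}
Also $\Lambda\ell_b=\int_\eps^1e^{t-1}\partial_bF((1-2\theta)t\one_B)\,dt$.
Therefore
\[
100\,\theta\Lambda\ge\int_\eps^1e^{t-1}
\bigl[\OPT-V(t)-V'((1-2\theta)t)\bigr]\,dt .
\]

The function $V$ is nonnegative, nondecreasing and concave. So the difference
$V'((1-2\theta)t)-V'(t)$ is nonnegative, and its integral over $[\eps,1]$ is
\[
\frac{V(1-2\theta)-V((1-2\theta)\eps)}{1-2\theta}-V(1)+V(\eps)
\le\frac{2\theta V(1)}{1-2\theta}\le3\theta .
\]
As $\int_\eps^1e^{t-1}(V+V')\,dt\le f(B)$, we conclude that
\[
f(B)\ge(1-1/e-\eps)\OPT-100\,\theta\Lambda-3\theta .
\]

Estimate $f$ at all visited bases to within $2\theta$, with failure probability
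$\theta$, and return the best one. Including all failure events, the expected
value is at least $(1-1/e)\OPT-2\eps$. The number of queries is
$O_\eps(n^6e^L)$. By Lemma~\ref{lem:var} and $K(1/n)\le1$, we have
$L=O_\eps(K(\xi)+1)$. Rescaling $\eps$ proves (a).

(b) Compute $v$ as in Section~\ref{sec:upper}. For each $v'=2^iv$ with
$0\le i\le\lceil\log_2n\rceil$, run (a) with error parameter $1/\delta$ on the
oracle $\widehat f/v'$, clipped to $[0,1]$. Return the output with the largest
value of $\widehat f$. One of the scales satisfies
$\OPT\le v'\le2\OPT+3\xi$. If $\xi/v'\le1/\delta$ for this scale, the expected
value is at least
\[
(1-1/e)\OPT-\eps v'-2\xi\ge(1-1/e-2\eps)\OPT-4\xi .
\]
Otherwise $\delta\xi>\OPT$, and \eqref{eq:resilience} is trivial. Rescale
$\eps$ once more.
\end{proof}

\section{Offline-to-Online CMAB with Misspecified Rewards}

In each of $T$ rounds a learner plays a set $A_t\in\I$. It observes only a fresh
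reward $Y_t\in[0,1]$ with mean $\widehat f(A_t)$. The instance is
\emph{$\xi$-misspecified} if, on $\I$, the mean $\widehat f$ is within $\xi$ of
a monotone submodular $f:2^U\to[0,1]$. The learner knows $\xi$, and its regret is
\[
R_{1-1/e}(T)=(1-1/e)\,T\,\OPT-\E\sum_{t=1}^TY_t .
\]
Repeating a play does not reduce this kind of error.

\begin{corollary}[Learning horizon]
\label{cor:cmab}
For every sufficiently small $\eps>0$ there are $c,C>0$ such that the following
hold for all $\xi\in(0,1/C]$.
\begin{enumerate}[label=(\alph*)]
\item On every matroid, some learner has $R_{1-1/e}(T)\le\eps T$ on all
$\xi$-misspecified instances whenever $T\ge Cn^6Z_M(\xi)^{C\xi}$.
\item On a matroid with two disjoint bases, no learner has this guarantee if
$1\le T<c\,Z_M(\xi)^{c\xi}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), run Theorem~\ref{thm:feasible}(a) with accuracy $\eps/3$, spending one
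round on each of its $Q$ queries. Then commit to its output. The regret is at
most $Q+(\eps/3+\xi)T$.

For (b), simulate the learner with the deterministic rewards
$\widehat f(A_t)$, and output a uniformly chosen $A_t$. This takes $T$ queries
and gives $\E f(\Theta)\ge(1-1/e)\OPT-\eps-\xi$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Uniform, Graphic and Partition Matroids: Explicit Rates}
\label{sec:examples}

Let $\delta_M$ be the least $\delta\ge1$ with $\ln Z_M(1/\delta)\le\delta\ln n$.

\begin{corollary}[Polynomial budgets]
\label{cor:poly}
In either setting of Corollary~\ref{cor:tradeoff}, a family of matroids admits
sensitivity $\delta=\delta(M)\ge22$ with polynomially many queries if and only
if $\delta=\Omega(\delta_M)$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, the budget is polynomial exactly when
$K(1/\delta)=O(\ln n)$. This holds for $\delta\ge\delta_M$. If
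$\delta=\delta_M/\lambda$ with $\lambda>1$, then $K(1/\delta_M)=\ln n$, and
Lemma~\ref{lem:var} gives $\lambda\ln n\le K(1/\delta)\le2\lambda^2\ln n$.
\end{proof}

\paragraph{Uniform and complete graphic matroids.}
If the automorphisms of $M$ act transitively on $U$, then $x^*_u=k/n$ and
$G(s)=k\ln(1+sn/k)$. Up to a polynomial factor, sensitivity $\delta$ then costs
\[
\exp\left(\Theta\Bigl(\frac k\delta\ln\Bigl(1+\frac n{k\delta}\Bigr)\Bigr)\right)
\]
queries. Solving for $\delta_M$ gives
\[
\delta_M=
\begin{cases}
\Theta\bigl(\sqrt{n/\ln n}\bigr),&k^2\ge n\ln n,\\[1mm]
\Theta\Bigl(\dfrac k{\ln n}\ln\Bigl(1+\dfrac{n\ln n}{k^2}\Bigr)\Bigr),&k^2\le n\ln n.
\end{cases}
\]
For uniform matroids with $n\ge k^{2+\Omega(1)}$ this is $\Theta(k)$, which
matches the sensitivity of \citet{Aggarwal2026}. For the complete graph on $k+1$
vertices it is $\Theta(k\ln\ln k/\ln k)$.

\paragraph{Partition matroids.}
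For unit capacities and part sizes $n_1,\dots,n_k$, we have
$Z_M(s)=\prod_j(1+sn_j)$. With one part of size $k^3$ and $k-1$ parts of size
two, $\delta_M=\Theta(\sqrt{k/\ln k})$. The uniform matroid with the same $n$
and $k$ has $\delta_M=\Theta(k)$. So the size and the rank do not determine the
optimal sensitivity, even up to logarithmic factors.

\section{Conclusion}

On each matroid, sensitivity $\delta$ costs $Z_M(1/\delta)^{\Theta(1/\delta)}$
value queries up to a polynomial factor, under the conditions of
Corollary~\ref{cor:tradeoff}. The formula runs from a constant power of $|\I|$
at constant sensitivity down to polynomial budgets at $\delta=\delta_M$. For
monotone objectives on matroids with two disjoint bases, it is the same for
every query domain between $\I$ and $2^U$, and it governs the learning horizon
under misspecification.

Three questions remain. Our algorithms enumerate independent sets, and we do not
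know whether their running time can be made polynomial in their query budget.
The independent-set algorithm covers only monotone objectives. Finally, we have
not proved the non-monotone upper bound for factors above $1/e$.

\begin{thebibliography}{99}\small
\bibitem[Aggarwal(2026)]{Aggarwal2026} V.~Aggarwal. Adversarial resilience of
Poisson-process submodular maximization over matroids, and full-bandit
learning. arXiv:2608.12134, 2026.
\bibitem[Aggarwal and Du(2026)]{AggarwalDu2026} V.~Aggarwal and D.~Du. A
$(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular
maximization. arXiv:2610.21072, 2026.
\bibitem[Anari et~al.(2018)]{AOV2018} N.~Anari, S.~Oveis Gharan, and
C.~Vinzant. Log-concave polynomials, entropy, and a deterministic approximation
algorithm for counting bases of matroids. In \emph{FOCS}, 2018.
\bibitem[Brualdi(1969)]{Brualdi1969} R.~A. Brualdi. Comments on bases in
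dependence structures. \emph{Bull. Austral. Math. Soc.}, 1, 1969.
\bibitem[Buchbinder and Feldman(2024)]{BuchbinderFeldman2024} N.~Buchbinder and
M.~Feldman. Constrained submodular maximization via new bounds for
DR-submodular functions. In \emph{STOC}, 2024.
\bibitem[Buchbinder et~al.(2014)]{BFNS2014} N.~Buchbinder, M.~Feldman, J.~Naor,
and R.~Schwartz. Submodular maximization with cardinality constraints. In
\emph{SODA}, 2014.
\bibitem[Calinescu et~al.(2011)]{CCPV2011} G.~Calinescu, C.~Chekuri, M.~P\'al,
and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a
matroid constraint. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL2006} N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chatterjee and Diaconis(2018)]{ChatterjeeDiaconis2018} S.~Chatterjee
and P.~Diaconis. The sample size required in importance sampling. \emph{Ann.
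Appl. Probab.}, 28, 2018.
\bibitem[Chekuri et~al.(2010)]{CVZ2010} C.~Chekuri, J.~Vondr\'ak, and
R.~Zenklusen. Dependent randomized rounding via exchange properties of
combinatorial structures. In \emph{FOCS}, 2010.
\bibitem[Du et~al.(2020)]{Du2020} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F.
Yang. Is a good representation sufficient for sample efficient reinforcement
learning? In \emph{ICLR}, 2020.
\bibitem[Feige et~al.(2011)]{FMV2011} U.~Feige, V.~S. Mirrokni, and
J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J.
Comput.}, 40, 2011.
\bibitem[Feldman et~al.(2011)]{Feldman2011} M.~Feldman, J.~Naor, and
R.~Schwartz. A unified continuous greedy algorithm for submodular maximization.
In \emph{FOCS}, 2011.
\bibitem[Filmus and Ward(2014)]{FilmusWard2014} Y.~Filmus and J.~Ward. Monotone
submodular maximization over a matroid via non-oblivious local search.
\emph{SIAM J. Comput.}, 43, 2014.
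\bibitem[Fourati et~al.(2024)]{Fourati2024} F.~Fourati, M.-S. Alouini, and
V.~Aggarwal. Federated combinatorial multi-agent multi-armed bandits. In
\emph{ICML}, 2024.
\bibitem[Fujishige(1980)]{Fujishige1980} S.~Fujishige. Lexicographically
optimal base of a polymatroid with respect to a weight vector. \emph{Math.
Oper. Res.}, 5, 1980.
\bibitem[Ganz Rozenman et~al.(2026)]{Ganz2026} A.~Ganz Rozenman, A.~Kulik,
R.~Schwartz, and M.~Singh. A Poisson process for submodular maximization. 2026.
\bibitem[Greene and Magnanti(1975)]{GreeneMagnanti1975} C.~Greene and T.~L.
Magnanti. Some abstract pivot algorithms. \emph{SIAM J. Appl. Math.}, 29, 1975.
\bibitem[Hassidim and Singer(2017)]{HassidimSinger2017} A.~Hassidim and
Y.~Singer. Submodular optimization under noise. In \emph{COLT}, 2017.
\bibitem[Horel and Singer(2016)]{HorelSinger2016} T.~Horel and Y.~Singer.
Maximization of approximately submodular functions. In \emph{NeurIPS}, 2016.
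arXiv:2411.10949.
\bibitem[Kulik et~al.(2026)]{Kulik2026} A.~Kulik et al. The paper introducing
the Spiteful Greedy Swap Poisson Process, 2026; cited as described in
arXiv:2608.12134.
\bibitem[Lattimore et~al.(2020)]{LSW2020} T.~Lattimore, C.~Szepesv\'ari, and
G.~Weisz. Learning with good feature representations in bandits and in RL with
a generative model. In \emph{ICML}, 2020.
\bibitem[Nie et~al.(2023)]{Nie2023} G.~Nie, Y.~Y. Nadew, Y.~Zhu, V.~Aggarwal,
and C.~J. Quinn. A framework for adapting offline algorithms to solve
combinatorial multi-armed bandit problems with bandit feedback. In \emph{ICML},
2023.
\bibitem[Quinn and Aggarwal(2026)]{QuinnAggarwal2026} C.~J. Quinn and
V.~Aggarwal. Approximation regret for combinatorial bandits via feasible
linearizations. arXiv:2612.26992, 2026.
\bibitem[Wan and Zhang(2026)]{WanZhang2026} Z.~Wan and Z.~Zhang. Bandit
submodular maximization under matroid constraints: Learning compressed exchange
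policy. arXiv:2608.24627, 2026.
\end{thebibliography}

\end{document}
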